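# The Critical Drift and the Best Attainable Tracking Error of Dynamic ESOM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic ESOM is a decentralized second-order method for tracking the minimizer of a time-varying sum of functions. This paper determines how small its worst-case tracking error can be made by choosing its two constant parameters. The local Hessians are $L$-Lipschitz with eigenvalues in $[m,M]$, the condition number $\kappa=M/m$ exceeds an absolute constant, and the dimension is at least three. The method starts at the optimum. The worst case is taken over networks with spectral gap at least $\gamma\le1/2$ and self-weights at most $3/4$.

Let $d$ bound the drift of the minimizer plus $(mM)^{-1/2}$ times the drift of the optimal gradients. Put $\theta=Ld/m$ and $\chi=1/(\gamma(K+1))$, where $K+1$ is the number of communication rounds per step. Up to absolute constant factors and an additive $d$, the best error is $\sqrt{\kappa\chi}\,d$ when $\theta$ is below one absolute constant, and

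$$\Big(\sqrt{\kappa\chi}+\min\big\{\kappa(1+\chi)\theta,\ \kappa^{3/2}\sqrt{1+\chi},\ \kappa^2\big\}\Big)d$$

when $\theta$ is above another. The same method with its Hessians deleted has best error of order $(\kappa+\sqrt{\kappa\chi})d$ at every drift. The lower bound rests on four-node examples on which dynamic ESOM diverges. These also show that its published tracking guarantee needs a restriction on the parameters.

## I. Introduction

Let each node $i$ of a connected network observe a function $f_{i,t}:\mathbb R^p\to\mathbb R$ at time $t$. Communicating only along edges, the nodes try to follow

$$\tilde x_t^*:=\arg\min_{\tilde x}\ \sum_{i=1}^n f_{i,t}(\tilde x).\tag{1}$$

When the functions do not depend on time, (1) can be solved by primal-dual methods that use local Hessians, such as ESOM [2], DQM [3] and Newton tracking [4]. The global guarantees in [3], [4] ask for a damping parameter of order $M^2/m$.

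For time-varying functions, upper bounds on the tracking error are known for ADMM [5] and for diffusion and gradient tracking [6]. Centralized first-order tracking has matching upper and lower bounds [7]. For Newton steps there are local results [8], [9]. In particular, the centralized online Newton method tolerates a drift of order $m/L$ [8].

Mokhtari, Shi, Ling and Ribeiro [1] introduced dynamic ESOM. They state that its steady state error is at most $d_{\max}/(\sqrt{1+\delta}-1)$, where $d_{\max}$ is the largest drift and $\delta>0$ is not made explicit. They place no condition on the penalty $\alpha$ or the proximal coefficient $\epsilon$, and they recommend the largest affordable truncation order $K$.

Our goal is to find how far that bound can be improved. The answer depends on the normalized drift $\theta=Ld/m$. In the setting of the abstract, and for $1\le\chi\le\kappa$, the best error per unit of drift has the following orders.

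| | $\theta\ll1$ | $1\ll\theta\le\sqrt{\kappa/\chi}$ | $\theta\gg\sqrt{\kappa/\chi}$ |
|---|---|---|---|
| Dynamic ESOM | $\sqrt{\kappa\chi}$ | $\kappa\chi\theta$ | $\kappa^{3/2}\sqrt\chi$ |
| Hessians deleted | $\kappa$ | $\kappa$ | $\kappa$ |

Thus multiplying the drift by a constant can square the error factor. Beyond that point the Hessians make the worst case worse, by a factor that reaches order $\kappa$. These lower bounds concern dynamic ESOM under every constant tuning. They are not bounds for arbitrary algorithms.

The proofs use several known ideas:

- Designing a trajectory and then fitting functions to it is standard in worst-case analysis [11], [12].
- The translating quadratic, and the use of changing curvature to destabilize a method, appear in [7].
- Our first divergent example uses the fact that a product of positive definite matrices can turn a vector by more than a right angle [13].
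- The upper bound treats a regularized Newton step as an inexact proximal step [14], uses a primal-dual cross term [15], and accounts for drift as in [1], [5].

We first define the networks and the drift (Section II). We then recall dynamic ESOM and identify the damping hidden in its truncated series (Section III). Next we locate the drift at which tracking is lost and optimize the parameters (Section IV), and we end with some remarks (Section V). The main proofs are in the Appendix.

**Notation.** Norms are Euclidean or spectral, and $\|x\|_A^2=x^TAx$ for $A\succeq0$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. We write $a\asymp b$ if $cb\le a\le Cb$.

## II. Problem formulation

A network is given by a symmetric nonnegative matrix $W$ with $W\mathbf 1=\mathbf 1$ and $\mathrm{null}(I-W)=\mathrm{span}(\mathbf 1)$. Fix $\gamma\in(0,1/2]$. We call the network *admissible* if $0<w_{ii}\le3/4$ for all $i$ and every nonzero eigenvalue of $I-W$ is at least $\gamma$. Put $Z=W\otimes I_p$, and let $Z_d$ be its diagonal part.

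Stack the local variables as $x=[x_1;\dots;x_n]$. Set $f_t(x)=\sum_if_{i,t}(x_i)$ and $x_t^*=[\tilde x_t^*;\dots;\tilde x_t^*]$. Vectors whose $n$ blocks agree are called consensus vectors. The drift is

$$d_t:=\|x_t^*-x_{t-1}^*\|+\frac{1}{\sqrt{mM}}\,\|\nabla f_t(x_t^*)-\nabla f_{t-1}(x_{t-1}^*)\|.\tag{2}$$

In [1] the second term has weight $\sqrt{\alpha\epsilon/\gamma}$. Since we compare tunings, we need a weight that does not depend on them. The second term vanishes in our divergent examples, so those examples apply to either definition.

## III. Dynamic ESOM

Fix $\alpha,\epsilon>0$ and an integer $K\ge0$, and put $R=K+1$. For a block diagonal $A\succeq0$, define

$$\Lambda=\alpha(I-Z),\qquad B=\alpha(I-2Z_d+Z),\qquad D=A+\epsilon I+2\alpha(I-Z_d),$$

$$H=D-B=A+\epsilon I+\Lambda,\qquad \hat H(A)^{-1}=\sum_{k=0}^K(D^{-1}B)^kD^{-1}.$$

Starting from $x_0=q_0=0$, dynamic ESOM [1] takes $A_t=\nabla^2f_t(x_{t-1})$ and computes

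$$x_t=x_{t-1}-\hat H(A_t)^{-1}\big[\nabla f_t(x_{t-1})+q_{t-1}+\Lambda x_{t-1}\big],\qquad q_t=q_{t-1}+\Lambda x_t.\tag{3}$$

Each step takes $R$ rounds of communication. The *Hessian-free variant* is (3) with $A_t=0$. For $K=0$ it is the linearized ADMM of [10].

Truncating the series acts like an extra proximal term $B/R$. We therefore define

$$\mu=\epsilon+\alpha/R,\qquad \nu=\alpha\gamma,\qquad Q=\epsilon I+B/R,\qquad N=Q+\Lambda.$$

Here $\mu$ is the effective damping and $\nu$ bounds the penalty on disagreement from below. Every tuning satisfies $\mu/\nu\ge\chi$.

**Lemma 1.** *On an admissible network, $Q\preceq2\mu I$ and $N\succeq\mu I/2$. Moreover, $\hat H=N+A-F$ for a symmetric matrix $F$ such that*

$$0\preceq F\preceq B/R,\qquad F\preceq H/2,\qquad \|H^{-1}F\|\le6.$$

*Finally, $\hat H\succeq H$, $\hat H\succeq N/2$, $\hat H\succeq D/R$ and $\|I-\hat H^{-1}H\|\le4$.*

*Proof:* See Appendix A. ∎

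## IV. Tracking analysis

The first two assumptions are those of [1].

**Assumption 1.** Each $f_{i,t}$ is twice differentiable, with $mI\preceq\nabla^2f_{i,t}\preceq MI$ everywhere.

**Assumption 2.** Each Hessian $\nabla^2f_{i,t}$ is Lipschitz continuous with constant $L>0$.

**Assumption 3.** The method starts at the optimum: $x_0^*=0$ and $\nabla f_0(0)=0$.

Assumption 3 only strengthens the lower bounds, because all error must then be created by drift. Throughout, $p\ge3$ and $\kappa\ge\kappa_0$ for a sufficiently large absolute constant $\kappa_0$.

For $d>0$, define

$$\Gamma(\alpha,\epsilon):=\frac1d\,\sup\ \limsup_{t\to\infty}\|x_t-x_t^*\|,\qquad \Gamma^*:=\inf_{\alpha,\epsilon>0}\Gamma(\alpha,\epsilon).$$

The supremum is over admissible networks and over sequences that satisfy Assumptions 1–3 with $d_t\le d$. The tuning may depend on $m,M,L,d,\gamma$ and $K$.

Quadratic functions already impose two limits.

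**Lemma 2.** *Every tuning satisfies*

$$1+\Gamma(\alpha,\epsilon)\ \ge\ \frac16\Big(\frac\mu m+\frac M\nu\Big)\ \ge\ \frac13\sqrt{\kappa\chi}.$$

*Proof:* See Appendix B. ∎

A small error therefore requires light damping. The next theorem shows when light damping causes divergence. It is stated in terms of

$$\psi:=\min\Big\{1,\ \frac M\mu+\min\Big\{\frac\alpha m,\frac M\nu\Big\}\Big\}.$$

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. If*

$$\mu\le c\,\kappa M\psi\qquad\text{and}\qquad\theta\ge C/\psi,$$

*then there are an admissible four-node network and a sequence satisfying Assumptions 1–3 with $d_t\le d$ on which $\|x_t-x_t^*\|$ grows exponentially. In this sequence all local functions have the same minimizer at every time, and $d_t=0$ for all large $t$.*

*Proof:* See Appendix C. ∎

The examples use drift to pull the iterates away from the minimizer, after which the minimizer stops moving. In the first example the preconditioner then turns each gradient step outward. In the second, the common error of the nodes sustains an oscillation of their disagreement, and the Hessians feed that oscillation back into the common error.

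Theorem 1 contradicts Lemma 1 and Theorem 2 of [1] as they are stated, without conditions on $\alpha$ and $\epsilon$. The following theorem gives conditions under which a bound of that type holds.

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let $\epsilon\le m/2$, $\mu\ge m$ and $\mu\nu\ge mM$. Suppose that*

$$\mu\ge C\,\kappa M\psi\qquad\text{or}\qquad\theta\le c/\psi.$$

*Then, on every admissible network, under Assumptions 1–3 and $d_t\le d$,*

$$\|x_t-x_t^*\|\le C\,\frac\mu m\,d\qquad\text{for all }t.$$

*Under the first alternative, the same bound holds for the limit superior without Assumption 3.*

*Proof:* See Appendix D. ∎

For the tunings of Theorem 2, the two theorems are complementary up to constants. Damping above $\kappa M\psi$ tolerates every drift. Below that level, the critical drift has order $m/(L\psi)$. The error bound matches Lemma 2. These tunings suffice to attain the optimum over all tunings.

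**Theorem 3.** *There are absolute constants $c,C>0$ such that*

$$1+\Gamma^*\asymp\begin{cases}1+\sqrt{\kappa\chi},&\theta\le c,\\[3pt] \sqrt{\kappa\chi}+\min\big\{\kappa(1+\chi)\theta,\ \kappa^{3/2}\sqrt{1+\chi},\ \kappa^2\big\},&\theta\ge C.\end{cases}\tag{4}$$

*These orders are attained with $\epsilon=m/2$ and $\alpha=R(\mu-m/2)$, where $\mu/m$ is a large absolute multiple of the right-hand side.*

*Proof:* See Appendix E. ∎

The bound of [1] is linear in the drift and does not depend on the initial error. The best bound of that form follows.

**Corollary 1.** *Consider bounds $\limsup_t\|x_t-x_t^*\|\le G\sup_td_t$ that hold, for one tuning, on all admissible networks and all sequences satisfying Assumptions 1 and 2. The infimum of the possible $G$ has order*

$$\sqrt{\kappa\chi}+\min\big\{\kappa^{3/2}\sqrt{1+\chi},\ \kappa^2\big\}.$$

*Proof:* For the lower bound, let $d\to\infty$ in (4). For large $\theta$, the tuning in Appendix E does not depend on $d$ and satisfies the first alternative of Theorem 2. This gives the upper bound. ∎

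In particular, no value of $K$ brings this constant below order $\kappa^{3/2}$.

**Remark 1.** Increasing $K$ without retuning can destroy tracking. Take $\epsilon=m/2$ and $\alpha=C\kappa M/\sqrt\gamma$. For $K=0$, Theorem 2 gives a bounded error at every drift. Once $K$ is large enough that $\mu\le M$, we have $\psi=1$, and Theorem 1 gives divergence for $\theta\ge C$.

Our last result isolates the contribution of the Hessians.

**Theorem 4.** *For the Hessian-free variant, the corresponding optimal constant has order $\kappa+\sqrt{\kappa\chi}$ for every $\theta>0$.*

*Proof:* See Appendix F. ∎

## V. Conclusions

For large condition numbers, we found the order of the best worst-case tracking error of dynamic ESOM on both sides of a critical drift of order $m/L$. When $1\le\chi\le\kappa$, the Hessians reduce the error by a factor of order $\sqrt{\kappa/\chi}$ below that drift. Above it, they increase the error by a factor of order $\min\{\chi\theta,\sqrt{\kappa\chi}\}$.

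The constants have not been optimized, and the behavior for $c<\theta<C$ is not determined. The examples depend on the tuning, so they do not cover rules that adapt the damping during the run.

## Appendix

### A. Proof of Lemma 1

Diagonal dominance gives $0\preceq B\preceq2\alpha I$. Also $B+\Lambda=2\alpha(I-Z_d)\succeq\alpha I/2$. The bounds on $Q$ and $N$ follow, and $D\succeq\alpha I/2$.

The matrix $\Xi=D^{-1/2}BD^{-1/2}$ has spectrum in $[0,1)$. With $\Sigma(x)=1+x+\dots+x^K$, we have $\hat H=D^{1/2}\Sigma(\Xi)^{-1}D^{1/2}\succeq D/R$. Since $N+A=H+B/R$, it follows that $F=D^{1/2}\varphi(\Xi)D^{1/2}$, where

$$\varphi(x)=1-x+\frac xR-\frac1{\Sigma(x)}=\frac xR-\frac{x^R}{\Sigma(x)}.$$

From $\Sigma(x)\ge Rx^{R-1}$ we get $0\le\varphi(x)\le x/R$. Convexity of $k\mapsto x^k$ gives $R^{-1}\sum_{k=1}^Rx^k\le(1+x^R)/2$. This is equivalent to $\Sigma(x)\,(x/R+(1-x)/2)\le1$, so $\varphi(x)\le(1-x)/2$. The order bounds on $F$ follow, and they imply $\hat H\succeq H$ and $\hat H\succeq N/2$.

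The function $\tilde\varphi(x)=\varphi(x)/(x(1-x))$, with $\tilde\varphi(0):=0$, lies in $[0,3/2]$. The two norm bounds now follow from

$$H^{-1}F=D^{-1/2}\tilde\varphi(\Xi)D^{-1/2}B,\qquad I-\hat H^{-1}H=D^{-1/2}\Xi^KD^{-1/2}B.\qquad∎$$

### B. Proof of Lemma 2

**Test networks.** It suffices to treat $p=3$, since further coordinates can carry a fixed quadratic. Let $u_0,u_1,u_2$ be the standard basis. Call the span of $u_0$ the *axis* and its orthogonal complement the *plane*.

For $\lambda\in[\gamma,1/2]$, let $W_\lambda$ be the four-cycle with self-weights $1/2$ and edge weights alternating between $\lambda/2$ and $(1-\lambda)/2$. The eigenvalues of $I-W_\lambda$ are $0,\lambda,1-\lambda,1$, so $W_\lambda$ is admissible. The edges of weight $(1-\lambda)/2$ divide the nodes into two pairs.

We use two kinds of instance.

- In an *identical* instance, all nodes have the same function.
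- In a *mirrored* instance, one pair has a function $f$ and the other has $f\circ O$, where $O=\mathrm{diag}(1,-1,-1)$. The iterates of the second pair are then $O$ times those of the first.

In both cases (3) reduces to the same recursion in $\mathbb R^3$, with

$$B=\alpha I-\Lambda,\qquad D=A+(\alpha+\epsilon)I.$$

Here $\Lambda=0$ for identical instances, and $\Lambda=\mathrm{diag}(0,\alpha\lambda,\alpha\lambda)$ for mirrored ones. Stacked norms are twice the reduced norms.

For identical instances $\hat H(A)=h_0(A)$, where

$$\frac1{h_0(a)}=\sum_{k=0}^K\frac{\alpha^k}{(\alpha+\epsilon+a)^{k+1}}.$$

Lemma 1 gives

$$(\mu+a)/2\le h_0(a)\le\mu+a.\tag{5}$$

**A moving minimizer.** Give every node the function $\frac m2\|x+tvu_0\|^2$, with $0<v\le d/2$. The error before the update, $\xi_t=x_{t-1}-\tilde x_t^*$, satisfies

$$\xi_{t+1}=\Big(1-\frac m{h_0(m)}\Big)\xi_t+vu_0.\tag{6}$$

It tends to $vh_0(m)u_0/m$, and the error after the update tends to $v(h_0(m)/m-1)u_0$. Taking $v=d/2$ yields $1+\Gamma\ge\mu/(2m)$.

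**Moving gradients.** On $W_\gamma$, take the mirrored instance generated by $\frac12x^TSx+tb\,u_1^Tx$, where

$$b=\frac{d\sqrt{mM}}2,\qquad S=mI+\frac{M-m}{\kappa+1}(u_0+\sqrt\kappa\,u_1)(u_0+\sqrt\kappa\,u_1)^T.$$

The global minimizer is $0$ and $d_t=d$. We may assume that $x_t$ is bounded, since otherwise $\Gamma=\infty$.

By (3), $tbu_1+q_{t-1}$ is then bounded. Hence the time average of $u_1^Tx_t$ tends to $-b/\nu$. Because $\hat H$ is constant, averaging the axial component of (3), after multiplying by $\hat H$, shows that the average of $u_0^TSx_t$ tends to $0$. The average of $u_0^Tx_t$ therefore tends to

$$\frac{S_{01}}{S_{00}}\frac b\nu=\frac{\kappa-1}{2\sqrt\kappa}\frac b\nu.$$

Thus $\Gamma\ge(M-m)/(2\nu)\ge M/(4\nu)$. The two examples give the first inequality of the lemma. The second follows from $\mu/\nu\ge\chi$. ∎

### C. Proof of Theorem 1

We need two lemmas. The first says that, far enough from the minimizer, the gradient and the Hessian can be prescribed separately.

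**Lemma 3.** *There is an absolute constant $C_0$ with the following property. Let $2m\le m'\le M'/4$ and $M'\le M$. Let $S$ and $A$ be symmetric $3\times3$ matrices with spectra in $[m',M'/4]$ and $[M'/4,3M'/4]$, respectively. If $\|\xi\|\ge C_0M'^2/(m'L)$, then some function $f$ satisfying Assumptions 1 and 2 has*

$$\nabla f(0)=0,\qquad\nabla f(\xi)=S\xi,\qquad\nabla^2f(\xi)=A.$$

*Proof:* Write $A-S=\sum_kc_kv_kv_k^T$ with orthonormal $v_k$ and $0\le c_k\le M'$. Define $\zeta$ by $\zeta(0)=\zeta'(0)=0$ and $\zeta''(\tau)=\max\{0,1-L|\tau|/(2M')\}$. Put $\Phi(x)=\sum_kc_k\zeta(v_k^Tx)$.

The Hessian of $\Phi$ is $L/2$-Lipschitz, lies between $0$ and $A-S$, and equals $A-S$ at $0$. Also $\nabla\Phi(0)=0$ and $\|\nabla\Phi\|\le2M'^2/L$.

Fix a smooth function $\sigma$ that equals $1$ near $0$ and vanishes outside the ball of radius $1/2$. Set

$$f(x)=\tfrac12x^TSx+\Phi(x-\xi)-\langle\nabla\Phi(-\xi),x\rangle\,\sigma(x/\|\xi\|).$$

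The three required identities hold. The last term has Hessian of norm at most $CM'^2/(L\|\xi\|)$ and third derivative of norm at most $CM'^2/(L\|\xi\|^2)$. For large $C_0$ these are at most $m'/2$ and $L/2$, which gives both assumptions. ∎

The second lemma says that $\hat H(A)$ responds to $A$ uniformly in $K$. Nonnegative nonincreasing sequences satisfy

$$\sum_{i+j\le K}a_ib_j\ \ge\ \frac12\sum_{i=0}^Ka_i\sum_{j=0}^Kb_j.\tag{7}$$

Indeed, $(i,j)\mapsto(K-j,K-i)$ maps the omitted pairs injectively to retained pairs whose products are no smaller. Apply (7) with both sequences equal to the terms of $1/h_0$. The left side is then $-(1/h_0)'$, so

$$h_0'\ge1/2.\tag{8}$$

**Lemma 4.** *Consider the mirrored recursion with $\alpha\lambda\le\mu$ and $M'\le c\mu$, where $c$ is small. Put $\bar A=M'I/2$. If $s\ne0$ and $\|v\|\le M'\|s\|/32$, then some symmetric $A$ with $\|A-\bar A\|\le M'/4$ satisfies*

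$$\big(\hat H(A)-\hat H(\bar A)\big)s=v.$$

*Proof:* Evaluate $D$ and $G_j=(D^{-1}B)^jD^{-1}$ at $\bar A$. The $G_j$ are diagonal, with entries nonincreasing in $j$. We have $\sum_{j\le K}\|G_j\|=1/h_0(M'/2)\le2/\mu$ and $\|\hat H(\bar A)\|\le3\mu$.

Expand $(D+E-\tau B)^{-1}$ in $E$ and sum the coefficients of $\tau^0,\dots,\tau^K$. This gives

$$\hat H(\bar A+E)^{-1}=\sum_{l\ge0}(-1)^l\sum_{j_0+\dots+j_l\le K}G_{j_0}EG_{j_1}\cdots EG_{j_l}.$$

The $l$th term has norm at most $\|E\|^l(2/\mu)^{l+1}$. For symmetric $E$ with Frobenius norm $\|E\|_{\rm Fr}\le M'/4$, inversion therefore yields

$$\hat H(\bar A+E)-\hat H(\bar A)=\mathcal T(E)+\mathcal R(E),\qquad \mathcal T(E)=\hat H(\bar A)\Big(\sum_{i+j\le K}G_iEG_j\Big)\hat H(\bar A).$$

The remainder is continuous and symmetric, with $\|\mathcal R(E)\|_{\rm Fr}\le CM'^2/\mu\le M'/16$. By (7), $\mathcal T$ multiplies each entry of $E$ by a number in $[1/2,1]$.

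Choose a multiple $E_0$ of a reflection such that $E_0s=v$. Then $\|E_0\|_{\rm Fr}\le M'/16$. The map $E\mapsto\mathcal T^{-1}(E_0-\mathcal R(E))$ sends the ball $\|E\|_{\rm Fr}\le M'/4$ into itself. Brouwer's theorem gives a fixed point $E$, and $A=\bar A+E$ works. ∎

**Creating the initial error.** Put

$$\omega=c_0\min\{\kappa M,\ \theta(\mu+m)\},$$

where the absolute constant $c_0\le1/2$ is fixed below. By choosing the constants in the theorem and $\kappa_0$ after $c_0$, we may assume

$$\mu\le\eta\,\omega\psi,\qquad m\le\eta\,\omega,\tag{9}$$

for an absolute constant $\eta$ as small as we wish.

By (5) and (6), a finite run of the moving minimizer with a suitable speed produces any prescribed error $au_0$ before an update, provided that $0<a<d(\mu+m)/(4m)$. This range includes all $0<a<\omega/(4c_0L)$. The dual variable remains zero.

From then on we hold the minimizer fixed, take it as the origin, and obtain each new function from Lemma 3. We will always have $M'^2/m'=\omega$, so that lemma applies whenever the error has norm at least $C_0\omega/L$. All further drifts are zero.

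**Case 1: $\mu\le\sqrt{M\omega}/100$.** Use an identical instance with

$$M'=\min\{M,\ \omega/2500\},\qquad m'=M'^2/\omega.$$

The definition of $\omega$ and (9) give $2m\le m'\le M'/2500$ and

$$2\mu+M'\le\sqrt{M'\omega}/25.\tag{10}$$

Let $\tau=\sqrt{m'M'/8}$ and

$$S=m'I+m'\Big(u_0+\frac\tau{m'}u_1\Big)\Big(u_0+\frac\tau{m'}u_1\Big)^T.$$

Its spectrum lies in $[m',M'/4]$, and $Su_0=2m'u_0+\tau u_1$. Let $A$ have eigenvalue $M'/4$ on $u_0-u_1$ and $3M'/4$ on the orthogonal complement. With $\pi_+=1/h_0(M'/4)$ and $\pi_-=1/h_0(3M'/4)$,

$$u_0^T\hat H(A)^{-1}Su_0=(\pi_++\pi_-)m'-(\pi_+-\pi_-)\tau/2.$$

This is negative, because (5), (8) and (10) give

$$\frac{\pi_+-\pi_-}{\pi_++\pi_-}\ge\frac{M'}{4(2\mu+M')}>\sqrt{\frac{32M'}\omega}=\frac{2m'}\tau.$$

One step therefore multiplies the length of an error parallel to $u_0$ by a fixed factor greater than one. Start from the error $(C_0\omega/L)u_0$, which is attainable if $c_0<1/(4C_0)$. At each step, rotate $S$ and $A$ so that the current error plays the role of $u_0$. The error grows exponentially.

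**Case 2: $\mu>\sqrt{M\omega}/100$.** Now $M/\mu<10^4\mu/\omega\le10^4\eta$. For small $\eta$, the term $M/\mu$ in $\psi$ can therefore be absorbed in (9), leaving

$$\mu\le2\eta\omega\min\{1,\ \alpha/m,\ M/\nu\}.$$

Let $\beta$ be the point of $[\nu,\alpha/2]$ nearest to $m$. We use a mirrored instance on $W_{\beta/\alpha}$. The choice of $\beta$ gives

$$\mu\le4\eta\omega\min\{1,\ \beta/m,\ M/\beta\}.\tag{11}$$

Together with $M\omega<10^4\mu^2$, this implies $\beta\le\mu$ and $\mu\beta\ge m^2$ for small $\eta$. Define

$$m'=\max\{2m,\ \min\{\beta,M^2/\omega\}\},\qquad M'=\sqrt{m'\omega},\qquad\bar\beta=\beta+m'.$$

Since $M^2/\omega\ge2m$, we have $M'\le M$. Both $M'/\mu$ and $m'/M'=M'/\omega$ are at most $C\eta$. Furthermore,

$$\bar\beta^2\le16\mu\beta,\qquad \bar\beta\,(1+\bar\beta/M')\le32\eta\,\beta\omega/\mu.\tag{12}$$

The first bound follows from $\bar\beta\le2\beta+2m$. For the second, if $\beta\le M^2/\omega$, the left side is at most $8\max\{m,\beta\}$. Otherwise $M'=M$ and $\bar\beta\le2\beta$, so it is at most $6\beta\max\{1,\beta/M\}$. In either case (11) finishes the estimate.

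Write $\hat H(\bar A)=\mathrm{diag}(\bar h,h,h)$, where $\bar A=M'I/2$. By Lemma 1, $\bar h,h\in[\mu/2,3\mu]$ and $h>\beta$. Identify the plane with $\mathbb C$, and write the error as $\xi_t=(a_t,y_t)\in\mathbb R\times\mathbb C$. After shifting the time index, we must solve

$$\big(\hat H(A_t)-\Lambda\big)(\xi_{t+1}-\xi_t)+S_t\xi_t+q_{t+1}=0,\qquad q_{t+1}-q_t=\beta y_{t+1},\tag{13}$$

with $S_t$ and $A_t$ as in Lemma 3 and $q_t$ in the plane. The initial state must have $y=q=0$.

*The planar trajectory.* Put

$$P(z)=(h-\beta)(z-1)+\frac{\beta z^2}{z-1}=h(z-1)+2\beta+\frac\beta{z-1}.$$

If $|z_0|=1$ and $|z_0-1|^2=\beta/h$, then $P(z_0)=\beta$. Take $z=\rho z_0$, with $\rho>1$ so close to $1$ that $|P(z)|\le2\beta$ and $\bar h(\rho-1)\le m'$. Note that $|z-1|\ge\sqrt{\beta/h}$.

We switch on the oscillation $z^t$ over $T=\lceil h/\bar\beta\rceil$ steps. Let $\phi(x)=3x^2-2x^3$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. Put $\phi_t=\phi(1+(t+1)/T)$ and $\dot\phi_t=\phi_t-\phi_{t-1}$. Then $|\dot\phi_t|\le2/T$ and $|\dot\phi_{t+1}-\dot\phi_t|\le6/T^2$. Define

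$$q_t=\phi_t\frac{\beta z^{t+1}}{z-1},\qquad y_t=\frac{q_t-q_{t-1}}\beta=z^t\Big(\phi_t+\frac{\dot\phi_t}{z-1}\Big).$$

Both vanish at $t=-T-1$, and $y_t=z^t$ for $t\ge0$. When $A_t=\bar A$, equation (13) requires the planar part of $S_t\xi_t$ to be

$$b_t=-z^t\Big[\phi_{t+1}P(z)+(h-\beta)\Big(2\dot\phi_{t+1}+\frac{\dot\phi_{t+1}-\dot\phi_t}{z-1}\Big)\Big].$$

By (12), $T|z-1|\ge\sqrt{h\beta}/\bar\beta\ge1/6$. Hence

$$|y_t|\le13\rho^t,\qquad|b_t|\le42\bar\beta\rho^t.\tag{14}$$

*The axial trajectory and the gradients.* For a large absolute constant $C_1$, set

$$k^2=\frac{C_1\bar\beta\,(1+\bar\beta/M')}{m'},\qquad a_t=\begin{cases}k(1-2m'/\bar h)^t,&-T-1\le t\le0,\\ k\rho^t,&t\ge0.\end{cases}$$

Then $a_t\ge k\max\{1,\rho^t\}$. Since $(T+1)m'/\bar h\le C$, we also have $a_{-T-1}\le C_2k$, with $C_2$ independent of $c_0$ and $\eta$.

We prescribe $S_t\xi_t=(2m'a_t,b_t)$. To see that this is possible, let $v_t=(m'a_t,\ b_t-m'y_t)$. By (14),

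$$\langle v_t,\xi_t\rangle\ge m'a_t^2-C\bar\beta\rho^{2t},\qquad\|v_t\|^2\le m'^2a_t^2+C\bar\beta^2\rho^{2t}.$$

As $m'\le M'/16$, a large $C_1$ ensures $\langle v_t,\xi_t\rangle\ge8\|v_t\|^2/M'$. The matrix

$$S_t=m'I+\frac{v_tv_t^T}{\langle v_t,\xi_t\rangle}$$

then has the prescribed action, and its spectrum lies in $[m',M'/4]$.

*The Hessians.* For $t<0$, equation (13) holds with $A_t=\bar A$. For $t\ge0$, it holds provided that

$$\big(\hat H(A_t)-\hat H(\bar A)\big)(\xi_{t+1}-\xi_t)=-\big(\bar h(\rho-1)+2m'\big)a_tu_0.$$

The right side has norm at most $3m'k\rho^t$, while $\|\xi_{t+1}-\xi_t\|\ge\rho^t\sqrt{\beta/h}$. By (12),

$$\frac{(3m'k)^2}{M'^2\beta/h}=\frac{9C_1h\,\bar\beta(1+\bar\beta/M')}{\omega\beta}\le C\eta.$$

For small $\eta$, Lemma 4 supplies $A_t$.

Equation (13) is homogeneous in $(\xi,q)$, so we may scale the trajectory to replace $k$ by $C_0\omega/L$. Lemma 3 then applies at every step. The initial error is axial and has length at most $C_2C_0\omega/L$, which is attainable if $c_0<1/(4C_0C_2)$. The error grows as $\rho^t$. ∎

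### D. Proof of Theorem 2

The hypotheses give $\mu\le2\alpha$ and $mM\le\mu\nu\le\alpha^2$. Thus $\alpha\ge m$ and

$$\psi=\min\{1,\ M/\mu+M/\nu\},\qquad M/\nu\le\mu/m.$$

Fix a time $t$, and let

$$e=x_{t-1}-x_t^*,\qquad r=q_{t-1}+\nabla f_t(x_t^*),\qquad g=\nabla f_t(x_{t-1})-\nabla f_t(x_t^*).$$

A prime denotes the same quantity with $(x_t,q_t)$ in place of $(x_{t-1},q_{t-1})$. Put $s=e'-e$, $A=A_t$ and $u=g+As-g'$. Then (3) reads $\hat Hs+g+r+\Lambda e=0$ and $r'=r+\Lambda e'$. By Lemma 1,

$$Qs+r'+g'+u-Fs=0.\tag{15}$$

Both $r$ and $r'$ lie in the range of $\Lambda$, on which we write $\|r\|_*^2=r^T\Lambda^\dagger r$. Define

$$X=\|e\|_\Lambda^2,\qquad Y=\langle e',g'\rangle,\qquad\mathcal D=\|s\|_N^2+X+X'+Y.$$

Assumption 1 gives $Y\ge m\|e'\|^2$ and $Y\ge\|g'\|^2/M$.

In Steps 1–4, fix $\varrho\in(0,\infty]$, put $\omega=\min\{\kappa M,L\varrho\}$, and assume

$$\|e\|,\|e'\|\le\varrho,\qquad\omega\psi\le c_1\mu,\tag{16}$$

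where $c_1$ is a small absolute constant. Treating $\psi=1$ and $\psi<1$ separately, the second condition gives $\min\{M,L\varrho\}\le\mu$. Since $\|u\|\le\min\{M,L\varrho\}\|s\|$, we obtain

$$\|g'+u\|^2\le CM\mathcal D.\tag{17}$$

**Step 1: the energy.** Let $V_0=\|e\|_Q^2+\|r\|_*^2$. The inner product of (15) with $2e'$ gives

$$V_0'-V_0=-\|s\|_Q^2-X'-2Y-2\langle e',u\rangle+2\langle e',Fs\rangle.$$

To bound the last term, put $\tilde s=H^{-1}Fs$. Lemma 1 gives $\|\tilde s\|\le6\|s\|$ and $\|\tilde s\|_H^2\le\|s\|_F^2/2\le\|s\|_Q^2/2$.

The function $b(x)=f_t(x_t^*)-f_t(x)-\langle\nabla f_t(x),x_t^*-x\rangle$ is nonnegative. Its gradient is $\nabla^2f_t(x)(x-x_t^*)$, and $b(x_t)\le Y$. Integrate its gradient from $x_t$ to $x_t-\frac32\tilde s$, a segment within distance $10\|s\|$ of $x_{t-1}$. This yields

$$0\le Y-\tfrac32\langle Ae',\tilde s\rangle+\tfrac98\|\tilde s\|_A^2+C\mathcal E,\qquad\mathcal E:=\min\{M,L\|s\|\}\,\|s\|\,(\|e'\|+\|s\|).$$

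In addition,

$$2\langle(\epsilon I+\Lambda)e',\tilde s\rangle\le\tfrac23(\epsilon\|e'\|^2+X')+\tfrac32\|\tilde s\|_{\epsilon I+\Lambda}^2,\qquad\epsilon\|e'\|^2\le Y/2.$$

Since $Fs=H\tilde s$, these estimates combine to

$$2\langle e',Fs\rangle\le\tfrac53Y+\tfrac23X'+\tfrac34\|s\|_Q^2+C\mathcal E.$$

As $|\langle e',u\rangle|\le\mathcal E$, it follows that

$$V_0'-V_0\le-\tfrac14\|s\|_Q^2-\tfrac13X'-\tfrac13Y+C\mathcal E.\tag{18}$$

The remainder is at most $CL\varrho\|s\|^2$. By Young's inequality it is also at most $Y/12+C\kappa M\|s\|^2$. Set $V=V_0+X/6$. Using $\|s\|_\Lambda^2\le2X+2X'$, we get

$$V'-V\le-\frac{\mathcal D}{18}+C_1\frac\omega\mu\|s\|_N^2,\qquad V\ge\frac\mu{12}\|e\|^2+\|r\|_*^2.\tag{19}$$

**Step 2: the dual error.** Let $v^\perp$ be $v$ minus its $Q$-orthogonal projection on the consensus vectors. That projection averages the blocks with weights proportional to $\epsilon+2\alpha(1-w_{ii})/R\in[\mu/2,2\mu]$. Hence

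$$\|v-v^\perp\|\le4\|v\|,\qquad\|v^\perp\|\le5\|v\|_\Lambda/\sqrt\nu.\tag{20}$$

The second bound follows by applying the first after subtracting the ordinary average from $v$.

Let $y=(\Lambda^\dagger r)^\perp$, so that $\|y\|_\Lambda=\|r\|_*$ and $y'=y+e'^\perp$. From (17), (20), $F\preceq Q$ and $F\preceq H/2$,

$$|\langle g'+u-Fs,\,y'\rangle|\le C\sqrt{(1+M/\nu)\mathcal D}\ \|r'\|_*.\tag{21}$$

For $\Omega=\langle Qe,y\rangle$ we have $\Omega'-\Omega=\langle Qs,y'\rangle+\langle Qe,e'^\perp\rangle$. The last term is at most $10\mu\|e\|\|e'\|\le C(\mu/m)\mathcal D$. Substituting (15) in the first term gives

$$\Omega'-\Omega\le-\tfrac12\|r'\|_*^2+C\frac\mu m\mathcal D.\tag{22}$$

Also, by (20), $|\Omega|\le C\sqrt{\mu/\nu}\,V\le C(\mu/m)V$.

**Step 3: the length of the steps.** This step is needed only when $\psi<1$. In that case $M<\mu$ and $\psi=(M/\mu)(1+\mu/\nu)$.

Let $V^\perp=\|e^\perp\|_Q^2+\|r\|_*^2$. The inner product of (15) with $2e'^\perp$ gives

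$$(V^\perp)'-V^\perp=-\|s^\perp\|_Q^2-X'-2\langle e'^\perp,g'+u\rangle+2\langle e'^\perp,Fs\rangle.$$

By Lemma 1, (17) and (20),

$$|\langle e'^\perp,g'+u\rangle|\le C\sqrt{\psi\mathcal DX'},\qquad\|e'^\perp\|_F^2\le(\tfrac12+25\psi)X',\qquad\|s\|_F\le\|s^\perp\|_Q+C\sqrt{\psi\mathcal D}.$$

Young's inequality now gives $(V^\perp)'-V^\perp\le-X'/4+C\psi\mathcal D$.

Next let $\Pi=\langle e,r\rangle+X/2$. The update yields

$$\Pi'-\Pi=-\|s\|_{\hat H}^2+\tfrac12\|s\|_\Lambda^2-\langle s,g\rangle+X'\le-\tfrac18\|s\|_N^2+X'+C\psi\mathcal D.$$

Here we used $\hat H-\Lambda/2\succeq N/4$ and $\|g\|^2\le CM\mathcal D$. Therefore $J=\Pi+4V^\perp$ satisfies

$$J'-J\le-\tfrac18\|s\|_N^2+C\psi\mathcal D.\tag{23}$$

Since $|\langle e,r\rangle|\le(X+\|r\|_*^2)/2$, we have $0\le J\le X+5V^\perp$. The inner product of (15) with $y'$, together with (20) and (21), gives $\|r'\|_*^2\le C(1+\mu/\nu)\mathcal D$. Consequently

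$$J'\le C(1+\mu/\nu)\mathcal D=C\psi\frac\mu M\mathcal D.\tag{24}$$

**Step 4: contraction.** Define

$$\mathcal V=V+c_2\frac m\mu\Omega+wJ,\qquad w=\begin{cases}8C_1\omega/\mu,&\psi<1,\\0,&\psi=1.\end{cases}$$

This quadratic form in $(e,r)$ does not depend on time. For small absolute $c_1$ and $c_2$, we have $w\psi\le1$ and $V/2\le\mathcal V\le2V+wJ$. By (16), (19), (22) and (23),

$$\mathcal V'-\mathcal V\le-\frac{\mathcal D}{36}-\frac{c_2m}{2\mu}\|r'\|_*^2.$$

On the other hand, $Y\ge m\|e'\|^2$ and (24) give $\mathcal V'\le C(\mu/m)\mathcal D+2\|r'\|_*^2$. Hence

$$\mathcal V'\le\frac{\mathcal V}{1+\delta},\qquad\delta=c\,\frac m\mu.\tag{25}$$

None of these constants depends on $\varrho$.

**Step 5: drift.** Between updates, $e$ changes by a consensus vector and $r$ changes by the drift of the optimal gradients. We have $1/\nu\le\mu/(mM)$ and $w/\nu\le w\psi/M\le\mu/(mM)$. By (2), the change therefore has $\sqrt{\mathcal V}$-norm at most $C\sqrt\mu\,d$.

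If $\mu\ge C\kappa M\psi$, then (16) holds with $\varrho=\infty$. Summing the geometric series in (25) proves both assertions for the first alternative.

For the second alternative we use induction. If (25) held at all earlier times, Assumption 3 gives $\sqrt{\mathcal V/\mu}\le C(\mu/m)d$ before the current update. Take $\varrho=C_3(\mu/m)d$ with $C_3$ large, so that $\|e\|\le\varrho$. Since $L\varrho=C_3\theta\mu$, the second condition in (16) holds when $\theta\psi\le c_1/C_3$.

It remains to check that $\|e'\|\le\varrho$. Write

$$e'=(I-\hat H^{-1}H)e-\hat H^{-1}(r-\epsilon e+g-Ae).$$

Here $\|g-Ae\|\le\min\{M,L\varrho\}\|e\|\le\mu\|e\|$. Lemma 1 gives $\hat H\succeq\mu I/4$ and $\hat H\succeq\Lambda$, so

$$\|e'\|\le12\|e\|+2\|r\|_*/\sqrt\mu\le C\sqrt{\mathcal V/\mu}.$$

This constant does not depend on $C_3$. Thus $\|e'\|\le\varrho$ for large $C_3$, and (25) holds at the current time as well. ∎

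### E. Proof of Theorem 3

Let $\Psi$ denote the right-hand side of (4).

**Upper bound.** Take the stated tuning with $\mu=C_*m\Psi$. Then $\nu\ge\mu/(2\chi)$. For large $C_*$ this gives $\mu\ge m$, $\mu\nu\ge mM$ and

$$\psi\le\min\{1,\ 2M(1+\chi)/\mu\}.$$

If $\theta\le c$, then $\theta\psi\le c$. Otherwise one of the following holds.

- If $\Psi\ge\kappa^2$, then $\kappa M\psi\le\mu/C_*$.
- If $\Psi\ge\kappa^{3/2}\sqrt{1+\chi}$, then $\kappa M\psi\le2\mu/C_*^2$.
- If $\Psi\ge\kappa(1+\chi)\theta$, then $\theta\psi\le2/C_*$.

In every case Theorem 2 gives $\Gamma\le C\Psi$.

**Lower bound.** Let $T=\mu/m+M/\nu$. Lemma 2 gives $1+\Gamma\ge T/6\ge\sqrt{\kappa\chi}/3$, which settles small $\theta$.

Now let $\theta\ge C$, and suppose that $\Gamma$ is finite. By Theorem 1, either $\mu>c\kappa M\psi$ or $\theta\psi<C$. If $\psi=1$, only the first is possible, and $T\ge c\kappa^2$.

Suppose that $\psi<1$. We have

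$$\frac M\mu\ge\frac\kappa T,\qquad\frac M\nu\ge\frac{M\chi}\mu\ge\frac{\kappa\chi}T,\qquad\frac\alpha m=\frac\kappa{\gamma M/\nu}\ge\frac{\kappa\chi}T.$$

Thus $\psi\ge\kappa(1+\chi)/T$. The first alternative then gives $T^2\ge c\kappa^3(1+\chi)$, and the second gives $T\ge c\kappa(1+\chi)\theta$. In all cases $1+\Gamma\ge c\Psi$. ∎

### F. Proof of Theorem 4

**Lower bound.** On identical instances, the Hessian-free variant is gradient descent with step $1/h_0(0)$. If $h_0(0)<M/2$, it diverges on a quadratic with Hessian $MI$ after a single move of the minimizer. Otherwise (6), with $h_0(0)$ in place of $h_0(m)$, gives

$$1+\Gamma\ge h_0(0)/m\ge\max\{\kappa,\ \mu/m\}/2.$$

The second example of Appendix B uses only that $\hat H$ is constant, so it still gives $\Gamma\ge M/(4\nu)$. Hence $\Gamma\ge c(\kappa+\sqrt{\kappa\chi})$.

**Upper bound.** Take $\epsilon=m/2$ and $\mu=C_*m(\kappa+\sqrt{\kappa\chi})$, so that $\mu\nu\ge mM$. Follow Appendix D with $A=0$, in which case $g'+u=g$. Redefine $Y=\langle e,g\rangle$. Then $Y\ge m\|e\|^2$ and $Y\ge\|g\|^2/M$, so (17) holds and $m\|e'\|^2\le C\mathcal D$. Moreover,

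$$-2\langle e',g\rangle\le-Y+M\|s\|^2,\qquad2\langle e',Fs\rangle\le\tfrac23(\epsilon\|e'\|^2+X')+\tfrac34\|s\|_Q^2.$$

Since $\epsilon\|e'\|^2\le Y+m\|s\|^2$, inequality (18) holds with remainder $2M\|s\|^2$. Thus (19) holds with $\omega=M$, and for large $C_*$ its last term is absorbed by $\mathcal D$. Steps 2, 4 and 5 now apply with $w=0$ and no restriction on the radius. They give $\Gamma\le C\mu/m$. ∎
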